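# Stability of Herd Behaviors in Epidemics at Finite Revision Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** People change their social activity while an epidemic is still evolving. Liu, Zhao and Zhu modeled this feedback by coupling a population game with a degree-based mean-field epidemic, and proved a stability theorem for the epidemic under a fixed herd behavior. We prove stability theorems for the coupled system itself. At or below an explicit threshold, the disease dies out under every herd behavior. Above it, we assume that at most one population is indifferent between two strategies at equilibrium. The Nash equilibrium is then unique, and it is locally asymptotically stable at every revision rate under best-response and pairwise comparison dynamics. At all sufficiently small positive rates, it attracts every initially infected best-response solution. When each population chooses between one activity level and isolation, it attracts every initially infected interior solution of the replicator dynamics, at every revision rate and for every degree distribution with finite support.

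## 1 Introduction

Epidemics and human behavior drive each other. Rising case counts keep people at home, falling counts bring them back, and the renewed contacts can start another wave. Whether such waves die out may depend on how fast people react. In some vaccination models, fast imitation produces lasting oscillations [1].

Liu, Zhao and Zhu [9] proposed a dynamics-coupled evolutionary game to study this feedback over complex networks. Their Theorem 1 concerns the global stability of the epidemic when the herd behavior is fixed and the transmission rates of all classes of players lie on one side of the recovery rate. They also show that decisions are strategic substitutes when the epidemic is at its steady state. These properties do not settle the stability of the coupled system. Infections lag behind behavior, and negative feedback with a lag can oscillate.

In this paper, we analyze the coupled system at finite revision rates. A single sharp threshold replaces the classwise conditions of [9]. Above the threshold, we assume that at most one population is indifferent at equilibrium, which makes the Nash equilibrium unique. We then obtain three results.

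First, no revision rate destabilizes the equilibrium under best-response or pairwise comparison dynamics (Theorem 3). The same holds for the replicator dynamics if the equilibrium uses all of its best responses. The reason is that the linearized response of payoffs to behavior is strictly positive real.

Second, the best-response dynamics converge to the equilibrium from every infected initial state when the revision rate is small enough (Theorem 4). The convergence is exact at a fixed positive rate. Both of these results allow arbitrary finite strategy sets.

Third, when the choice is between one activity level and isolation, the replicator dynamics converge from every infected interior state at every revision rate (Theorem 5). We do not prove global convergence for arbitrary strategy sets and arbitrary rates simultaneously.

Section 2 reviews earlier work, and Section 3 states the model. Section 4 treats the threshold and the equilibrium. Section 5 proves the stability theorems, and Section 6 concludes.

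## 2 Related Work

For a fixed herd behavior, the sharp threshold for global stability goes back to Lajmanovich and Yorke [8]. Hota and Sundaram [5] proved uniqueness of the equilibrium in a vaccination game on degree-based networks. Their Remark 2 asks whether dynamic updating of decisions converges to it. Theorem 5 gives a positive answer for risk-neutral imitators who observe current infection risks. Satapathi and Hota [14] studied a different protection game on such networks. They established uniqueness in the limit of fast behavior and illustrated convergence numerically.

Coupled dynamics at comparable time scales have been analyzed in low-dimensional models [3, 10, 13]. Convergence has also been obtained by letting a planner design the payoffs [11]. Here the payoffs are those of [9], and the number of populations is arbitrary.

Our local argument uses the Lyapunov functions for stable games in [4], interpreted through passivity as in [2, 12]. The new step is the positive realness of the networked epidemic. The proof of Theorem 5 combines the standard entropy bound for the replicator dynamics with a new dissipation inequality. Its storage function is built in a way similar to those used for Duhem hysteresis [7].

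## 3 Problem setting

### 3.1 The epidemic and the payoffs

We use the model of [9] and choose the time unit so that the recovery rate is $\gamma=1$. The players of degree $d$, in a finite set $\mathcal D$, form a population of mass $m^d>0$, with $\sum_d m^d=1$. Their strategies are inactivity levels $s^d_1<\dots<s^d_{n^d}$ in $[0,1]$.

A *class* is a pair $k=(d,i)$, and $x_k$ is its mass. The social state, or herd behavior, belongs to
$$\mathcal X=\Big\{x\ge0:\ \sum_i x_{(d,i)}=m^d\text{ for all }d\Big\}.$$
The state $x_{\min}$ puts each population on its most active strategy $s_1^d$. With contagion rate $\lambda>0$ and mean degree $\bar d$, set
$$a_k=1-s^d_i,\qquad \theta_k=\lambda d a_k,\qquad w_k=d/\bar d .$$
The infected fractions $I_k\in[0,1]$ satisfy
$$\dot I_k=-I_k+\theta_k(1-I_k)\Theta,\qquad \Theta=\sum_k w_kx_kI_k. \tag{1}$$
As in [9], players who switch take on the infection statistics of their new class. Isolated players cannot be infected, so we set $I_k\equiv0$ when $\theta_k=0$. Vectors, maxima and minima of epidemic quantities range over $\mathcal K=\{k:\theta_k>0\}$.

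Let $r<0$ be the relative reward of inactivity, and put $c=-r$. The payoff is
$$F_k(I)=s^d_ir-(1-s^d_i)I_k=-c+a_k(c-I_k).$$

### 3.2 Strategy revisions

Let $BR(I)\subset\mathcal X$ be the set of social states that use only payoff-maximizing strategies. For a revision rate $\tau>0$, we couple (1) with the best-response, pairwise comparison, or replicator dynamics:
$$\dot x\in\tau\,(BR(I)-x), \tag{BR}$$
$$\dot x_k=\tau\sum_j\big[x_j\varphi(F_k-F_j)-x_k\varphi(F_j-F_k)\big], \tag{PC}$$
$$\dot x_k=\frac{\tau}{m^d}\,x_k\sum_j x_j(F_k-F_j). \tag{RD}$$
The sums run over the population of $k$. The function $\varphi$ is Lipschitz, zero on $(-\infty,0]$, and positive on $(0,\infty)$. Statements about (BR) apply to all of its absolutely continuous solutions, and differential relations are understood almost everywhere. The letters $K$ and $\kappa$ denote positive constants that may change between uses.

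## 4 Long-term behavior

### 4.1 Steady states and the epidemic threshold

For $\vartheta\ge0$, define
$$\bar I_k(\vartheta)=\frac{\theta_k\vartheta}{1+\theta_k\vartheta},\qquad H(x,\vartheta)=\sum_k\frac{w_kx_k\theta_k}{1+\theta_k\vartheta}.$$
The function $H$ is linear in $x$ and grows when players become more active. It is strictly decreasing in $\vartheta$ unless it vanishes, and $H(x,1)<1$.

If $H(x,0)>1$, let $\bar\Theta(x)$ be the root of $H(x,\cdot)=1$. Otherwise put $\bar\Theta(x)=0$. This function is continuous, and smooth where positive. The steady state given $x$ is $\bar I(\bar\Theta(x))$. Finally, let
$$\mathcal R=H(x_{\min},0)=\frac{\lambda}{\bar d}\sum_d d^2m^d(1-s_1^d).$$

**Theorem 1.** *If $\mathcal R\le1$, then $I(t)\to0$ for every measurable herd behavior $x(t)$.*

*Proof.* Let $\ell=\limsup\Theta(t)$. Scalar comparison in (1) gives $\limsup I_k\le\bar I_k(\ell)$. Hence $\ell\le\ell H(x_{\min},\ell)$. Since $H(x_{\min},\ell)<1$ for $\ell>0$, we get $\ell=0$, and so $I\to0$. ∎

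We next record estimates that hold under every herd behavior. Write $U_k=1-I_k$. Since $\dot U_k\ge1-(1+\theta_k)U_k$, the functions $U_k$ have a positive lower bound on $t\ge1$ that is independent of the solution. Also $\dot I_k\ge-I_k$. If $\Theta(0)>0$, then $0<I_k(t)<1$ for $t>0$ and $k\in\mathcal K$.

For $j,k\in\mathcal K$, we have
$$I_k(t)\ge\min\{1,\theta_k/\theta_j\}\,\big(I_j(t)-e^{-t}\big). \tag{2}$$
Indeed, $f=I_k-\min\{1,\theta_k/\theta_j\}I_j$ satisfies $\dot f\ge-f$ whenever $f<0$.

Put $h_k=I_k/(\theta_kU_k)$, so that $I_k=\bar I_k(h_k)$. Then
$$\dot I_k=\theta_kU_k(\Theta-h_k),\qquad \dot h_k=(\Theta-h_k)/U_k. \tag{3}$$
Let $h_+=\max h_k$ and $h_-=\min h_k$. Since $h_-H(x,h_-)\le\Theta\le h_+H(x,h_+)$, we obtain
$$\begin{aligned}\dot h_+&\le h_+\big(H(x,h_+)-1\big)&&\text{if }H(x,h_+)\le1,\\ \dot h_-&\ge h_-\big(H(x,h_-)-1\big)&&\text{if }H(x,h_-)\ge1.\end{aligned}\tag{4}$$
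These inequalities give a uniform version of the fixed-behavior result of [8].

**Lemma 1.** *For all $\varepsilon,\eta>0$ there are $T,\tau_1>0$ with the following property. If $x$ is Lipschitz with $\|\dot x\|_1\le2\tau_1$, $t_0\ge0$, and $t\in[t_0+T,t_0+2T]$, then for all $k$:*

*(a) $I_k(t)\le\bar I_k(\bar\Theta(x(t)))+\varepsilon$;*

*(b) $I_k(t)\ge\bar I_k(\bar\Theta(x(t)))-\varepsilon$, provided that $\min_jI_j(t_0)\ge\eta$.*

*Proof.* First let $x$ be constant, and fix $\varepsilon'>0$. At time $t_0+1$, the value of $h_+$ is uniformly bounded. In case (b), $h_-$ is also uniformly positive.

By compactness, $1-H(x,\bar\Theta(x)+\varepsilon')$ has a positive lower bound on $\mathcal X$. So does $H(x,\bar\Theta(x)-\varepsilon')-1$ on $\{\bar\Theta\ge\varepsilon'\}$. By (4), after a time independent of $x$ and of the solution, we have $h_+\le\bar\Theta(x)+\varepsilon'$. In case (b), we also have $h_-\ge\bar\Theta(x)-\varepsilon'$. For small $\varepsilon'$, this gives a $T$ for which both claims hold with $\varepsilon/2$.

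For varying $x$, compare with the solution whose behavior is frozen at $x(t_0)$. By Gronwall's inequality, the two differ by $O(\tau_1)$ on $[t_0,t_0+2T]$. The uniform continuity of $\bar\Theta$ finishes the proof. ∎

### 4.2 Equilibrium analysis

From now on, $\mathcal R>1$. Write $\mathcal B(\vartheta)=BR(\bar I(\vartheta))$. A social state $x$ is a Nash equilibrium (NE) if $x\in\mathcal B(\bar\Theta(x))$.

**Theorem 2.** *An NE exists, and all NE have the same level $\bar\Theta(x)=\Theta^*\in(0,1)$. At this level, each population has either one best response or two adjacent ones. If at most one population has two, the NE is unique.*

*Proof.* For distinct classes $j,k$ of one population, $a_j\theta_k=a_k\theta_j$. Therefore
$$(F_j-F_k)(\bar I(\vartheta))=(a_j-a_k)\Big[\frac1{(1+\theta_j\vartheta)(1+\theta_k\vartheta)}-(1-c)\Big]. \tag{5}$$
For $\vartheta>0$, the bracket for the consecutive strategies $i,i+1$ is strictly increasing in $i$. This proves the claim about adjacent best responses. The bracket is also strictly decreasing in $\vartheta$. Thus every best response at a higher level is at most as active as every best response at a lower level.

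The correspondence $\vartheta\mapsto H(\mathcal B(\vartheta),\vartheta)$ has a closed graph and nonempty compact intervals as values. It equals $\{\mathcal R\}$ at $0$ and lies below $1$ at $1$. Hence $H(x^*,\Theta^*)=1$ for some $\Theta^*\in(0,1)$ and $x^*\in\mathcal B(\Theta^*)$. This state is an NE.

For $b\in\mathcal B(\vartheta)$ and $\vartheta>\Theta^*$, we have $H(b,\vartheta)\le H(x^*,\vartheta)<1$. For $\vartheta<\Theta^*$, both inequalities reverse. So the NE are exactly the states $x\in\mathcal B(\Theta^*)$ with $H(x,\Theta^*)=1$. If at most one population has two best responses, this equation determines $x$. ∎

**Assumption 1.** $\mathcal R>1$, and at most one population has two best responses at $\Theta^*$.

We call such a population *indifferent*. We denote the NE by $x^*$ and put $I^*=\bar I(\Theta^*)$.

Suppose that no two populations share a pair of consecutive values of $d(1-s^d_i)$. Then the second part of Assumption 1 excludes only finitely many $r$. Indeed, two distinct polynomials $(1+\theta_j\vartheta)(1+\theta_k\vartheta)$ agree at no more than one positive $\vartheta$, and (5) then determines $r$. After excluding finitely many further values of $r$, the NE also uses all of its best responses. Otherwise it is pure, so $\Theta^*$ lies in a finite set and (5) again determines $r$.

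Gradual revision matters for convergence. Take $\mathcal D=\{1\}$, $\lambda=4$, strategies $\{0,1/2\}$, and $r=-7/8$. The two pure states have levels $3/4$ and $1/2$, where the bracket in (5) equals $-1/40$ and $1/24$. Each is therefore the unique best response to the other. The simultaneous iteration of [9, Corollary 1] cycles in this example, and we do not use that corollary.

## 5 Time-dependent behavior

### 5.1 Local stability at every revision rate

We use the Meyer–Kalman–Yakubovich lemma in the following form [6, Section 3.5]. Let $A$ be Hurwitz, and let $G(\xi)=C^T(\xi\,\mathrm{Id}-A)^{-1}B$ be scalar. Suppose that
$$\operatorname{Re}G(\mathrm i\omega)>0\ \text{ for all real }\omega,\qquad \lim_{\omega\to\infty}\omega^2\operatorname{Re}G(\mathrm i\omega)>0. \tag{6}$$
Then some symmetric $P\succ0$ satisfies $A^TP+PA\prec0$ and $PB=C$. The realization need not be minimal.

Set $\zeta_k=\Theta-h_k$. By (3),
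$$\dot\zeta=A\zeta+\nu\mathbf 1,\qquad A=-\operatorname{diag}(1/U_k)+\mathbf 1p^T, \tag{7}$$
where $p_k=w_kx_k\theta_kU_k$ and $\nu=\sum_kw_k\dot x_kI_k$. Stars denote values at $(I^*,x^*)$. Put $\mu_k=1+\theta_k\Theta^*=1/U_k^*$. Since $\sum_k p_k^*=H(x^*,\Theta^*)=1$, the matrix $A^*$ has nonnegative off-diagonal entries and row sums $1-\mu_k<0$. It is therefore Hurwitz.

Suppose that a population is indifferent between $j$ and $l$, with $a_j>a_l$. Its payoff gap $g=F_j-F_l$ satisfies
$$\dot g=-C(I)^T\zeta,\qquad C(I)^T\zeta:=a_j\theta_jU_j\zeta_j-a_l\theta_lU_l\zeta_l, \tag{8}$$
where the last term is absent if $\theta_l=0$.

**Lemma 2.** *The function $G(\xi)=C^{*T}(\xi\,\mathrm{Id}-A^*)^{-1}\mathbf 1$ satisfies (6).*

*Proof.* Let $\alpha_k=a_k\theta_k/\mu_k$. The rank-one structure in (7) gives $G=G_0/E$, where
$$G_0(\xi)=\frac{\alpha_j}{\xi+\mu_j}-\frac{\alpha_l}{\xi+\mu_l},\qquad E(\xi)=1-\sum_k\frac{p_k^*}{\xi+\mu_k}=\sum_kp_k^*\,\frac{\xi+\mu_k-1}{\xi+\mu_k}.$$
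We have $\mu_j>\mu_l\ge1$. Since $\alpha_k/\mu_k=(I_k^*)^2/(\lambda d\,\Theta^{*2})$, we also have $\alpha_j/\mu_j>\alpha_l/\mu_l\ge0$. Hence $\alpha_j>\alpha_l$ and
$$G_0(\xi)=\frac{(\alpha_j-\alpha_l)(\xi+\hat\mu)}{(\xi+\mu_j)(\xi+\mu_l)},\qquad \hat\mu=\frac{\alpha_j\mu_l-\alpha_l\mu_j}{\alpha_j-\alpha_l}\in(0,\mu_l].$$
For $\omega>0$, it follows that
$$-\arctan\omega<\arg G_0(\mathrm i\omega)<\pi/2 .$$
Each nonzero term of the last sum for $E(\mathrm i\omega)$ has argument
$$\arctan\frac{\omega}{\mu_k(\mu_k-1)+\omega^2}\in\Big(0,\ \frac\pi2-\arctan\omega\Big).$$
The argument of the sum lies in the same interval. Subtracting gives $|\arg G(\mathrm i\omega)|<\pi/2$. Also $G(0)>0$, and negative frequencies follow by conjugation.

Finally, $E(\xi)=1-1/\xi+O(\xi^{-2})$ at infinity. Thus
$$\omega^2\operatorname{Re}G(\mathrm i\omega)\to(\alpha_j-\alpha_l)(\mu_j-1+\mu_l-\hat\mu)>0. \qquad ∎$$

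**Theorem 3.** *Let Assumption 1 hold.*

*(a) Under (BR) or (PC), the point $(I^*,x^*)$ is locally asymptotically stable for every $\tau>0$. It has a neighborhood $\mathcal N$, independent of $\tau$, such that every solution that eventually stays in $\mathcal N$ converges to it.*

*(b) If $x^*$ uses all of its best responses, then $(I^*,x^*)$ is locally asymptotically stable under (RD) for every $\tau>0$.*

*Proof.* Call a class *inferior* if it is not a best response at $\Theta^*$, and let $Y$ be the total inferior mass. Take a small compact neighborhood $\mathcal N$ on which $\Theta>0$ and $0<I_k<1$ for $k\in\mathcal K$. On $\mathcal N$, each inferior class trails the non-inferior classes of its population by a fixed margin. All three dynamics then satisfy
$$\dot Y\le-\kappa\tau Y,\qquad \sum_{k\text{ inferior}}|\dot x_k|\le K\tau Y. \tag{9}$$

Suppose first that a population is indifferent. Put $\beta(I)=w_j(I_j-I_l)$, which is positive near $I^*$. Conservation of mass and (9) give $\nu=\beta\dot x_j+O(\tau Y)$.

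By Lemma 2, there is $P^*\succ0$ with $A^{*T}P^*+P^*A^*\prec0$ and $P^*\mathbf 1=C^*/\beta^*$. With $n=|\mathcal K|$ and $\Delta=C(I)/\beta(I)-C^*/\beta^*$, define
$$P(I)=P^*+\frac{\Delta\mathbf 1^T+\mathbf 1\Delta^T}{n}-\frac{\mathbf 1^T\Delta}{n^2}\mathbf 1\mathbf 1^T,\qquad Q=\tfrac12\zeta^TP(I)\zeta .$$
Then $P(I)\mathbf 1=C(I)/\beta(I)$ exactly, and $\dot P=O(|\zeta|)$ by (3). After shrinking $\mathcal N$ independently of $\tau$, we have $P\succ0$, and (7) and (8) give
$$\dot Q\le-\kappa|\zeta|^2-\nu\dot g/\beta\le-\kappa|\zeta|^2-\dot x_j\dot g+K\tau Y. \tag{10}$$

For (a), set $\varphi=\mathbf 1_{(0,\infty)}$ in the case of (BR). Define $\Phi(u)=\int_0^u\varphi$ and
$$\psi=x_l\varphi(g)-x_j\varphi(-g),\qquad S=x_l\Phi(g)+x_j\Phi(-g)\ge0 .$$
Where $g\ne0$, we have $\dot x_j=\tau\psi+O(\tau Y)$ and $\dot x_l=-\tau\psi+O(\tau Y)$. Consequently,
$$\dot S=\psi\dot g-\tau\varphi(|g|)S+O(\tau Y).$$
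Almost everywhere on $\{t:g(t)=0\}$, we have $\dot g=S=\dot S=0$. Let $V=Q+\tau S+MY$, with $M$ large depending on $\tau$. The terms $\tau\psi\dot g$ cancel, and (9) and (10) yield
$$\dot V\le-\kappa|\zeta|^2-\tau^2\varphi(|g|)S-Y. \tag{11}$$

Both $V$ and the right side of (11) are continuous on $\mathcal N$, and each vanishes exactly when $\zeta=0$ and $S=Y=0$. The first condition says that $I$ is the positive steady state given $x$. The others say that $x$ uses only best responses. By Theorem 2, the only such point is $(I^*,x^*)$. Hence $V$ is a strict Lyapunov function.

Along a solution that stays in $\mathcal N$, the right side of (11) is integrable and uniformly continuous in time. It therefore tends to zero, and the solution converges.

For (b), the function $\chi=x_jx_l/m^d$ is positive near $x^*$. We have $\dot x_j=\tau\chi g+O(\tau Y)$ and $\dot\chi=O(\tau(|g|+Y))$. Take $V=Q/\chi+\tau g^2/2+MY$. For large $M$, (9) and (10) give
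$$\dot V\le-\big[\kappa-K\tau(|g|+Y)\big]|\zeta|^2-Y .$$
The bracket is positive near the equilibrium. If $\zeta$ and $Y$ vanish identically along a solution, then (7) gives $\nu=0$, and hence $g=0$. LaSalle's principle proves (b).

If no population is indifferent, then $\nu=O(\tau Y)$. Choose any $P\succ0$ with $A^{*T}P+PA^*\prec0$. The function $V=\frac12\zeta^TP\zeta+MY$ satisfies $\dot V\le-\kappa|\zeta|^2-Y$ for all three dynamics, and we conclude as in (a). ∎

Thus, under (BR) and (PC), small persistent waves around the equilibrium are impossible however quickly the players react.

### 5.2 Global convergence under slow revision

A cautious herd may first drive the infection to a very low level. The next lemma shows that the disease returns.

**Lemma 3.** *Let $\mathcal R>1$. There is $\eta_1>0$, independent of $\tau$, with the following property. Consider a solution with $\Theta(0)>0$, either of (BR), or of (RD) with all $x_k(0)>0$. Then $\max_kI_k(t)>\eta_1$ at arbitrarily large times.*

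*Proof.* Choose $\eta_1$ so small that $\max I_k\le\eta_1$ has two consequences: $h_-\le\Theta^*/2$, and the most active strategy of each population leads by a fixed payoff margin. If $\max I_k\le\eta_1$ for all large $t$, then $x\to x_{\min}$. Since $H(x_{\min},\Theta^*/2)>1$, (4) eventually gives $\dot h_-\ge\kappa h_-$. This contradicts $0<h_-\le\Theta^*/2$. ∎

**Theorem 4.** *Under Assumption 1, there is $\tau_0>0$ such that, for $0<\tau\le\tau_0$, every solution of (1) and (BR) with $\Theta(0)>0$ converges to $(I^*,x^*)$.*

*Proof.* For $0<\delta<\Theta^*/2$, consider the conditions
$$|\bar\Theta(x)-\Theta^*|\le\delta,\qquad \|I-\bar I(\bar\Theta(x))\|_\infty\le\delta. \tag{12}$$
Fix $\delta$ so small that no inferior class is a best response under (12), and that (12) with $Y=0$ places $(I,x)$ in the interior of $\mathcal N$. The latter is possible by compactness and the uniqueness of the NE. A solution that eventually satisfies (12) has $Y\to0$, so it converges by Theorem 3(a). It remains to establish (12).

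Let $\theta_{\min}$ and $\theta_{\max}$ be the extreme rates in $\mathcal K$, and set
$$\vartheta_0=\min\Big\{\frac{\eta_1}{4\theta_{\max}},\frac{\Theta^*}2\Big\},\qquad \eta=\frac12\min\Big\{\frac{\theta_{\min}}{\theta_{\max}}\eta_1,\ \min_k\bar I_k(\vartheta_0)\Big\}.$$
By (5), at levels $\vartheta\ge\Theta^*+\delta$, any strategy more active than a strategy used in $x^*$ is worse than it by a uniform margin. The reverse statement holds at levels $\vartheta\le\Theta^*-\delta$. We can therefore choose $0<\varepsilon\le\min\{\delta,\eta\}$ so that $\|I-\bar I(\vartheta)\|_\infty\le\varepsilon$ and $b\in BR(I)$ imply
$$\begin{aligned}H(b,\vartheta)&\le H(x^*,\Theta^*+\delta)<1&&\text{if }\vartheta\ge\Theta^*+\delta,\\ H(b,\vartheta)&\ge H(x^*,\Theta^*-\delta)>1&&\text{if }\vartheta\le\Theta^*-\delta.\end{aligned}$$

Put $\vartheta(t)=\bar\Theta(x(t))$, and write $\dot x=\tau(b-x)$. Where $\vartheta>0$, differentiating $H(x,\vartheta)=1$ gives
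$$|\partial_\vartheta H|\,\dot\vartheta=\tau\big(H(b,\vartheta)-1\big),\qquad 0<|\partial_\vartheta H|\le\theta_{\max}^2 .$$
Say that *tracking* holds when $\|I-\bar I(\vartheta)\|_\infty\le\varepsilon$. During tracking, a positive $\vartheta$ moves toward $[\Theta^*-\delta,\Theta^*+\delta]$ at a speed bounded below, and it cannot leave this interval.

Take $T$ and $\tau_1$ from Lemma 1. Choose $\tau_0\le\tau_1$ so small that $\vartheta$ changes by at most $\vartheta_0$ in time $T$. By Lemma 3, there is $t_0\ge T$ with $e^{-t_0}\le\eta_1/2$ and $\max I_k(t_0)>\eta_1$. Then (2) gives $\min I_k(t_0)\ge\eta$. Lemma 1(a) gives $\theta_{\max}\vartheta(t_0)\ge\eta_1/2$, so $\vartheta(t_0+T)\ge\vartheta_0$.

By Lemma 1, tracking holds on $[t_0+T,t_0+2T]$. On this interval, $\vartheta\ge\vartheta_0$, and hence $I_k\ge\bar I_k(\vartheta_0)-\varepsilon\ge\eta$. We may thus apply Lemma 1 again from $t_0+T$. By induction, tracking holds for all $t\ge t_0+T$. Therefore (12) holds eventually. ∎

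The bound $\tau_0$ is not explicit, but it is the same for all initial states, however small the initial infection is.

### 5.3 Global convergence at every rate in the isolation game

Suppose now that population $d$ has the strategies $\{s^d,1\}$, where $s^d<1$. We index its active class by $d$. Then (RD) reads
$$\dot x_d=\tau a_dx_d(1-x_d/m^d)(c-I_d). \tag{13}$$
For $s^d=0$, the steady-state game is the risk-neutral vaccination game of [5].

Indifference means $I_d^*=c$. If the numbers $d(1-s^d)$ are distinct, at most one population can be indifferent. In particular, when $s^d$ is common to all populations, Assumption 1 reduces to $\mathcal R>1$.

The proof compares each class with a more exposed one. In the next lemma, $I_0$ is any solution of
$$\dot I_0=-I_0+\theta_0(1-I_0)\Theta,\qquad I_0(0)\in[0,1]. \tag{14}$$
It need not contribute to $\Theta$. The lower bound on $U_0=1-I_0$ and the relations (2) and (3) apply to it as well. Put $I_0^*=\bar I_0(\Theta^*)$.

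**Lemma 4.** *Consider a solution of (1) and (13) with $\mathcal R>1$, $\Theta(0)>0$ and $0<x_d(0)<m^d$ for all $d$.*

*(a) For $j,k\in\mathcal D\cup\{0\}$ with $\theta_k<\theta_j$, we have $I_k<I_j$ for all large $t$.*

*(b) Suppose that $\theta_d<\theta_0$, or that $\theta_d=\theta_0$ and $I_d\equiv I_0$. Put $u=I_d/I_d^*$, $v=I_0/I_0^*$ and $q=\Theta/\Theta^*$. There are $\varrho,\kappa>0$ such that, for every sufficiently large $t_1$, some $K$ satisfies*
$$\int_{t_1}^T\Big(1-\frac1v\Big)(q-u)\,dt\ \ge\ \varrho\log\frac1{v(T)}+\kappa\int_{t_1}^T q\,\frac{(u-1)^2}{u}\,dt-K\quad\text{for all }T\ge t_1 .$$

*Proof.* By Lemma 3 and (2), no $I_j$ tends to zero, and so neither does $\Theta$. These functions are Lipschitz, so $\int^\infty\Theta=\int^\infty I_j^2=\infty$.

Let $\theta_k<\theta_j$. While $I_j\le I_k$, we have $\frac{d}{dt}(I_j-I_k)\ge(\theta_j-\theta_k)U_j\Theta>0$. Thus $I_j-I_k$ becomes positive and stays positive, which proves (a).

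Next put $y_k=-\theta_k^{-1}\log U_k\ge I_k/\theta_k$. Then
$$\dot y_k=\Theta-h_k,\qquad h_k=(e^{\theta_ky_k}-1)/\theta_k .$$
While $y_k\le y_j$, we have $\frac d{dt}(y_k-y_j)=h_j-h_k\ge(\theta_j-\theta_k)y_j^2/2$. Hence $y_k>y_j$ eventually as well.

For (b), let $z=\theta_d\Theta^*$, $Z=\theta_0\Theta^*$, $\varrho=(1+z)/(1+Z)$ and $\alpha=z/(1+Z)$. Equations (1) and (14) give
$$q-u=\dot u+zq(u-1),\qquad \frac d{dt}\log\frac uv=q\Big[(1+Z)\Big(1-\frac1v\Big)-(1+z)\Big(1-\frac1u\Big)\Big].$$
Multiply the first identity by $1-1/v$, and use the second to eliminate $q(1-1/v)$ from the last term. Along the solution, we obtain
$$\Big(1-\frac1v\Big)(q-u)\,dt=\Omega+z\varrho\,q\,\frac{(u-1)^2}u\,dt,$$
where
$$\Omega=\Big(1-\frac1v\Big)du+\alpha(u-1)\Big(\frac{du}u-\frac{dv}v\Big).$$
It suffices to prove $\int_{t_1}^T\Omega\ge-\varrho\log v(T)-K$. If $\theta_d=\theta_0$, then $u=v$, $\varrho=1$ and $\Omega=d(v-\log v)$, so this is immediate.

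Let $\theta_d<\theta_0$. By the orderings above, $y=(y_0,y_d)$ eventually stays in a bounded part of the convex cone
$$\Gamma=\{0<y_0<y_d<\theta_0y_0/\theta_d\}.$$
The curve of steady states $\bar y_k(\vartheta)=\theta_k^{-1}\log(1+\theta_k\vartheta)$, $\vartheta>0$, lies in $\Gamma$. The function $L=\bar y_d-\bar y_0$ has a positive derivative and maps $(0,\infty)$ onto itself. Hence
$$y=\bar y(\vartheta)+\sigma(1,1)$$
defines smooth coordinates $(\vartheta,\sigma)$ on $\Gamma$.

Along the solution, $L'(\vartheta)\dot\vartheta=h_0-h_d$. The right side vanishes at $\sigma=0$, and its $\sigma$-derivative is $1/U_0-1/U_d>0$. Therefore $\dot\vartheta$ has the sign of $\sigma$.

Define $W(y)$ by integrating $\Omega$ along the steady-state curve from $\bar y(\Theta^*)$ to $\bar y(\vartheta)$, and then along the straight segment to $y$. By construction,
$$\Omega-dW=f(\vartheta,\sigma)\,d\vartheta,\qquad f(\vartheta,0)=0 .$$
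Taking exterior derivatives gives
$$\partial_\sigma f\;d\sigma\wedge d\vartheta=d\Omega=(v^{-2}+\alpha v^{-1})\,dv\wedge du .$$
The form $dv\wedge du$ is a positive multiple of $dy_0\wedge dy_d=L'\,d\sigma\wedge d\vartheta$. Thus $f$ also has the sign of $\sigma$, so $f\dot\vartheta\ge0$. It follows that
$$\int_{t_1}^T\Omega\ge W(y(T))-W(y(t_1)).$$

It remains to estimate $W$. Since $y$ is bounded, so is $\vartheta$, and all the integration paths lie in one bounded part of $\Gamma$. There, $(\theta_d/\theta_0)I_0\le I_d\le I_0$ and $U_d/U_0=1+O(v)$. The slope $du/dv$ equals $\varrho(U_d/U_0)^2$ on the curve and $\varrho U_d/U_0$ on the segment. On both pieces, therefore,
$$\Omega=-\varrho\,d\log v-\alpha\,d\log(u/v)+O(1)\,dv .$$
The function $v$ is monotone and bounded on each piece, and $\log(u/v)$ is bounded. Hence $W=-\varrho\log v+O(1)$, as required. ∎

**Theorem 5.** *In the isolation game, let Assumption 1 hold. For every $\tau>0$, every solution of (1) and (13) with $\Theta(0)>0$ and $0<x_d(0)<m^d$ for all $d$ converges to $(I^*,x^*)$.*

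*Proof.* If $c<1$, choose $\theta_0$ so that $I_0^*=c$. If $c\ge1$, choose any $\theta_0>\max_d\theta_d$. In both cases,
$$x_d^*=m^d\ \text{ if }\theta_d<\theta_0,\qquad x_d^*=0\ \text{ if }\theta_d>\theta_0 .$$
At most one population has $\theta_d=\theta_0$. If there is one, take $I_0=I_d$. Otherwise take any solution of (14). By Lemma 4(a), for all large $t$ and all $d$,
$$(x_d-x_d^*)(1-I_d/I_0)\le0. \tag{15}$$

The entropy $E_d=-x_d^*\log x_d-(m^d-x_d^*)\log(m^d-x_d)$ is nonnegative. By (13), it satisfies $\dot E_d=\tau a_d(x_d-x_d^*)(c-I_d)$. For fixed $t_1$, it follows that
$$\int_{t_1}^T(x_d-x_d^*)(I_d-I_0^*)\,dt\le K\quad\text{for all }T\ge t_1. \tag{16}$$
When $c\ge1$, we have also used $x_d\le x_d^*$ and $I_0^*<c$.

Write $u_d=I_d/I_d^*$, and let $v$ and $q$ be as in Lemma 4. Since $\Theta^*=\sum_dw_dx_d^*I_d^*$, we have
$$\sum_dw_dx_d^*I_d^*(q-u_d)=\sum_dw_d(x_d-x_d^*)I_d .$$
Multiplying by $1-1/v=1-I_0^*/I_0$ gives
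$$\sum_dw_dx_d^*I_d^*\Big(1-\frac1v\Big)(q-u_d)=\sum_dw_d(x_d-x_d^*)\Big[(I_d-I_0^*)+I_0^*\Big(1-\frac{I_d}{I_0}\Big)\Big].$$
By (15) and (16), the integral of the right side over $[t_1,T]$ is bounded above. Lemma 4(b) applies to every $d$ with $x_d^*>0$. Hence
$$\sum_{d:\,x_d^*>0}w_dx_d^*I_d^*\Big[\varrho_d\log\frac1{v(T)}+\kappa_d\int_{t_1}^Tq\,\frac{(u_d-1)^2}{u_d}\,dt\Big]\le K .$$
As $v$ is bounded above, this inequality shows that $\liminf v>0$ and that the integrals converge. By (2), every $I_d$ is eventually bounded away from zero. Fix $d$ with $x_d^*>0$. The function $\Theta(I_d-I_d^*)^2$ is integrable and Lipschitz, so it tends to zero.

Consider the limit set of $(I,x)$, which is compact and invariant. It contains no point at which all players are isolated, because the orbit of such a point has $I\to0$. Hence $\Theta>0$ and $I_d=I_d^*$ on the limit set. Invariance gives $\dot I_d=0$ there, so $\Theta=\Theta^*$.

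Thus $\Theta(t)\to\Theta^*$, and (1) gives $I(t)\to I^*$. For each population $k$ that is not indifferent, $c-I_k$ has a nonzero limit, so (13) gives $x_k\to x_k^*$. The remaining coordinate, if there is one, converges to its equilibrium value because $\sum_kw_kx_kI_k\to\Theta^*$. ∎

Theorems 1 and 5 determine the fate of every infected interior solution of the isolation game with a common activity level. The disease disappears if $\mathcal R\le1$. Otherwise imitation leads to the unique NE, whatever the cost of isolation and the revision rate.

## 6 Conclusion

We have extended the stability analysis of [9] from a fixed herd behavior to the joint evolution of behavior and infection. Above the threshold, and with at most one indifferent population, the NE is locally stable at every revision rate under best-response and pairwise comparison dynamics. It attracts all infected solutions under sufficiently slow best responses. In the isolation game, it attracts all infected interior solutions under imitation at any rate.

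Two questions remain open. One is whether fast revision can sustain large waves for general strategy sets. The other is whether the convergence results persist when several populations are indifferent.
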